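# A Sharp Threshold for the Learning Rate of Particle Filter Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The G-PFSO algorithm of Gerber and Douc maximizes an expected log-likelihood by approximating a sequence of distributions with a particle filter. Under regularity conditions these distributions concentrate on the maximizer for every learning rate $h_t=t^{-\alpha}$. We determine how far this guarantee carries over to the particles. In the Gaussian location model, with a fixed number of particles and a monotone, square-summable learning rate, the algorithm is consistent if and only if $\sum_t h_t^{4/3}=\infty$. The critical exponent is therefore $\alpha=3/4$. Beyond it we prove a lower bound on the number of particles, valid for multinomial resampling in every dimension and for every locally Lipschitz model. Unless this number grows at an explicit polynomial rate, every open set traps the particles with positive probability. The bound is attained up to a logarithmic factor. With the Student's $t$-kernels used by Gerber and Douc, two particles suffice in the Gaussian model at $\alpha=3/4$, whereas $t^{12}$ particles do not suffice for any larger $\alpha$.

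## 1 Introduction

### 1.1 Set-up and problem formulation

Consider i.i.d. observations $(Y_t)_{t\ge1}$, a family of positive densities $\{f_\theta,\ \theta\in\mathbb R^d\}$, and the problem of learning $\theta_\star=\operatorname{argmax}_\theta \mathbb E\{\log f_\theta(Y_1)\}$ online. Gerber and Douc (2022) alternate Bayes updates with random perturbations of the parameter, of size $h_t\to0$. The perturbations are Gaussian, except at sparse times $t_p$, spaced about $t^\varrho\log t$ apart, where they follow a Student's $t$-distribution with $\nu$ degrees of freedom. This defines a sequence of distributions $(\tilde\pi_t)_{t\ge1}$, whose particle approximation is the G-PFSO algorithm.

Their convergence theorem concerns $\tilde\pi_t$, and for $h_t=t^{-\alpha}$ it puts no upper limit on $\alpha$. The particles clearly have such a limit: if their number is fixed and $\alpha>1$, then the sizes of all their moves are summable. At the other end, Gerber and Douc (2022, Section 2.4) and Chen et al. (2024) point to the divergence of $\sum_t h_t^2$ in support of the default $\alpha=1/2$. We ask where the limit lies, and how many particles are needed to go beyond it.

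### 1.2 Contribution of the paper

Let
$$
\beta_\star=\nu\Big(\alpha-\frac12\Big)+\varrho-\frac12 . \tag{1}
$$
We allow the number of particles $N_t$ to grow with time, and prove three results.

1. If $\alpha>3/4$ and $N_t=O\{t^{\beta_\star}(\log t)^{-2\nu}\}$, then the particles can stop anywhere, even where the gradient of the objective function is large (Theorem 1). This holds for every locally Lipschitz model and every choice of the times at which multinomial resampling is performed. Without the Student's $t$-kernels, even a stretched exponential number of particles fails.
2. In the Gaussian location model, with a fixed $N\ge2$ and any unbiased resampling scheme, the original algorithm is consistent exactly when $\sum_t h_t^{4/3}=\infty$ (Theorem 2). Thus $h_t^{4/3}$ plays the role of the step size of a stochastic gradient algorithm.
3. In the same model, $t^{\beta_\star}(\log t)^{3\nu}$ particles are enough when $\alpha>3/4$ and the resampling times are suitably chosen (Theorem 3).

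The cost of consistency is therefore discontinuous in $\alpha$. Gerber and Douc (2022, Section 4) take $\varrho=0.1$ and, by default, $\nu=50$. For these values the exponent of the required number of particles jumps from $0$ to $12.1$ at $\alpha=3/4$. It equals $14.6$ at $\alpha=0.8$, one of the three learning rates in their experiments.

### 1.3 Scope of the theoretical analysis

The obstruction studied here is unrelated to local optima, since it occurs for a quadratic objective function. We assume throughout that $\nu>2$, which includes the range $\nu\ge5$ recommended by Gerber and Douc.

The lower bound is general in the model but requires multinomial resampling. The two sharpness results are general in the resampling scheme but concern one model, and they assume $\sum_t h_t^2<\infty$. We study consistency only, and not the rate of convergence.

### 1.4 Additional notation and outline of the paper

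We write $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the maximum and $\ell^1$ norms, $x_+=\max(x,0)$, and $\mu(\phi)=\int\phi\,\mathrm d\mu$. The notation $a_p\asymp b_p$ means that $a_p/b_p$ is bounded away from zero and infinity for large $p$.

Section 2 describes the algorithm, explains the exponents informally and reviews earlier work. The results are stated in Section 3 and discussed in Section 4. Appendix A contains the proofs.

## 2 Particle filter stochastic optimization

### 2.1 The G-PFSO algorithm

Fix $\nu>2$, a positive definite matrix $\Sigma$ and a positive sequence $(h_t)_{t\ge1}$. Let $\mathcal T=\{t_0<t_1<\cdots\}\subset\mathbb N$, with $t_{p+1}-t_p\to\infty$. We also allow $\mathcal T=\varnothing$. The *moves* $(\xi_t^n)_{t,n\ge1}$ are independent of each other and of the observations, with
$$
\xi_t^n\sim\mathcal N_d(0,h_t^2\Sigma)\quad(t\notin\mathcal T),\qquad \xi_t^n\sim t_{d,\nu}(0,h_t^2\Sigma)\quad(t\in\mathcal T).
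$$
Let $(N_t)_{t\ge1}$ be a non-decreasing sequence of positive integers.

**Algorithm 1.** Draw $N_1$ particles $\theta_1^n$ from an initial distribution $\tilde\pi_0$, and give them normalized weights $W_1^n\propto f_{\theta_1^n}(Y_1)$. For $t\ge1$:

1. Either keep the system, setting $(\hat\theta_t^n,\hat W_t^n)=(\theta_t^n,W_t^n)$, or resample. In the second case draw $N_t$ particles $\hat\theta_t^n$ among the current ones and set $\hat W_t^n=1/N_t$.
2. Set $\theta_{t+1}^n=\hat\theta_t^n+\xi_t^n$.
3. Set $W_{t+1}^n\propto\hat W_t^n f_{\theta_{t+1}^n}(Y_{t+1})$.

The estimators of $\theta_\star$ are
$$
\tilde\theta_t^N=\sum_nW_t^n\theta_t^n,\qquad \bar\theta_t^N=\frac1t\sum_{s=1}^t\tilde\theta_s^N .
$$

Let $\mathcal F_t^-$ contain the history of the algorithm up to the positions $\theta_t^n$, excluding $Y_t$. Let $\mathcal F_t$ also contain $Y_t$, and let $\hat{\mathcal F}_t$ also contain the outcome of Step 1 at time $t$.

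A *resampling rule* is any $\mathcal F_t$-measurable way of making the choice in Step 1. The resampling itself uses fresh randomness. It is *unbiased* if, given $\mathcal F_t$, the expected number of copies of particle $n$ is $N_tW_t^n$. It is *multinomial* if the draws are i.i.d. with probabilities $W_t^n$. Residual, stratified, systematic and SSP resampling are all unbiased (Gerber et al., 2019).

The original G-PFSO has $N_t\equiv N$ and uses the *ESS rule*, which resamples when
$$
\Big\{\sum_n(W_t^n)^2\Big\}^{-1}\le c_{\mathrm{ESS}}N .
$$

### 2.2 Origin of the exponents: an informal calculation

The following heuristic is not used in the proofs. Suppose that the particles are close to a point where the gradient does not vanish. In $m$ steps they spread over a distance $hm^{1/2}$, so their log-weights come to differ by about $hm^{3/2}$. Selection therefore takes $m\approx h^{-2/3}$ steps and gains a distance $h^{2/3}$. The resulting speed is $h^{4/3}$.

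A single jump of size $x$ is selected in about $1/x$ steps. Such jumps give speed $x^2$ if one of them occurs in each period of that length, that is, if $Nx^{-1}t^{-\varrho}(h/x)^\nu\gtrsim1$. The borderline for a non-summable speed is $x\approx t^{-1/2}$, which gives $N\approx t^{\beta_\star}$.

### 2.3 Related approaches

The closest work after Gerber and Douc (2022) is that of Chen et al. (2024), who extend the consistency of the idealized filter to state-space models, again for any polynomial learning rate. Their bound for the particle filter has the form $C_tN^{-1/2}+\epsilon_t$, with no control on the growth of $C_t$. They observe that a large $\alpha$ tends to cause premature concentration, without locating a threshold.

Ionides et al. (2011) prove convergence of a different algorithm, iterated filtering, with a growing number of particles. Carmier et al. (2017) study the opposite difficulty, namely perturbations that remain too large. For a time-homogeneous Gaussian state-space model, Gerber (2025) shows that of order $\log T$ particles are necessary and sufficient to avoid occasional large errors over $T$ steps. The errors found below are permanent, and avoiding them has a polynomial cost.

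The first calculation in Section 2.2 is familiar in population genetics. A population of size $N$ whose fitness diffuses with coefficient $D$ is predicted to adapt at a speed of order $D^{2/3}(\log N)^{1/3}$ (Tsimring et al., 1996; Neher and Hallatschek, 2013). Rigorous results for related models include Yu et al. (2010), Kelly (2013) and Roberts and Schweinsberg (2021). These works concern homogeneous dynamics in a deterministic fitness landscape, and do not cover noisy likelihoods or adaptive resampling.

We borrow two further ideas. Lemma 2(ii) is a form of the fundamental theorem of natural selection (Fisher, 1930). Grouping particles by ancestor, as in the proof of Proposition 1, is a standard device in the analysis of particle filters; see for instance Chan and Lai (2013).

## 3 Theoretical analysis of the particle system

### 3.1 Assumptions on the statistical model and on the kernels

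The lower bound needs only local regularity of the model.

**Assumption 1.** For every compact $K\subset\mathbb R^d$ there is a function $G\ge 0$, with $\mathbb E\{G(Y_1)\}<\infty$, such that
$$
|\log f_\theta(y)-\log f_{\theta'}(y)|\le G(y)\|\theta-\theta'\|_\infty\qquad\text{for all }\theta,\theta'\in K\text{ and all }y. \tag{2}
$$

Sharpness is shown in the model used as an illustration by Gerber and Douc (2022, Section 2.3).

**Assumption 2.** We have $d=1$, $f_\theta$ is the $\mathcal N_1(\theta,1)$ density and $Y_1\sim\mathcal N_1(0,1)$, so that $\theta_\star=0$.

The last assumption is satisfied by the sequences constructed in their Proposition 2.

**Assumption 3.** For some $\alpha>0$ and $\varrho\in(0,1)$, we have $h_t=t^{-\alpha}$ and $t_{p+1}-t_p\asymp t_p^\varrho\log t_p$.

**Remark 1.** The model of Assumption 2 satisfies Assumption 1. It also satisfies the six assumptions of Gerber and Douc (2022), for every value of their moment parameter $k_\star$. The required tests can be based on the sample mean, the conditions at infinity follow from $\mathbb E\{f_\theta(Y_1)\}=(4\pi)^{-1/2}e^{-\theta^2/4}$, and the other conditions are immediate. Their Corollary 1 therefore gives $\tilde\pi_t\Rightarrow\delta_{\theta_\star}$ in probability for every $\alpha>0$.

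### 3.2 Main result

Call $U\subset\mathbb R^d$ a *trap* if, with positive probability, all the particles lie in $U$ at all sufficiently large times. If some closed ball not containing $\theta_\star$ is a trap, then neither $\tilde\theta_t^N$ nor $\bar\theta_t^N$ converges to $\theta_\star$ in probability.

**Theorem 1.** *Let Assumption 1 hold, and consider Algorithm 1 with multinomial resampling, any resampling rule, and $h_t=t^{-\alpha}$ for some $\alpha>3/4$. Every non-empty open set is a trap in each of the following cases:*

1. *Assumption 3 holds and $N_t=O\{t^{\beta_\star}(\log t)^{-2\nu}\}$;*
2. *$\mathcal T=\varnothing$ and $\log N_t=O(t^\gamma)$ for some $0\le\gamma<\min(4\alpha-3,\,2\alpha-1)$.*

Since $\beta_\star>0$ here, both cases include every constant number of particles.

The theorem rests on a non-asymptotic bound for the distance that the particles can travel. Given a closed set $K$, let $\tau_s$ be the first time $t\ge s$ at which some $\theta_t^n$ lies outside $K$. Writing $\theta_{s|t}^n$ for the position at time $s$ of the ancestor of $\theta_t^n$, set
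$$
\Delta_{s,s'}=\sup_{s\le t\le s'\wedge\tau_s}\ \max_n\|\theta_t^n-\theta_{s|t}^n\|_\infty,\qquad s<s'\le\infty .
$$

**Proposition 1.** *Suppose that (2) holds on $K$, and consider Algorithm 1 with multinomial resampling and any resampling rule. There is a constant $C$, depending only on $(d,\nu,\Sigma)$, such that for all integers $1\le s<s'$ and all $\lambda>0$, with $N=N_{s'}$,*
$$
\mathbb E(\Delta_{s,s'}\mid\mathcal F_s^-)\le C\lambda\sum_{t=s}^{s'-1}h_t^2+\frac{C\log(2N)}{\lambda}\Big[1+\frac{(s'-s)\,\mathbb E\{G(Y_1)\}}{\lambda}+N\!\!\sum_{t\in\mathcal T\cap[s,s')}\!\!(\lambda h_t)^\nu\Big].
$$

**Remark 2.** The probability of failure can be close to one. In case 1 of Theorem 1, let Assumption 2 hold and let $\tilde\pi_0=\mathcal N_1(r,1)$ with $r$ large. Take $K=[r/2,3r/2]$ and $G(y)=|y|+2r$, and multiply the values of $\lambda$ used in Section A.3 by $r^{1/\nu}$. This gives $\mathbb E(\Delta_{1,\infty})=O(r^{1-1/\nu})$. Hence, with probability tending to one as $r\to\infty$, no particle ever covers half the distance to $\theta_\star$.

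**Remark 3.** Proposition 1 also constrains slow learning rates. Suppose that (2) holds on $K=\mathbb R^d$ with $G(Y_1)$ integrable, that $N$ is fixed, and that $h_t=t^{-\alpha}$ with $\alpha<3/4$. Taking $\lambda=2^{2\alpha k/3}$ on $[2^k,2^{k+1}]$ and summing over $k$ gives $\mathbb E(\Delta_{1,t})=O(t^{1-4\alpha/3})$. For the default $\alpha=1/2$, travelling a distance $r$ thus takes at least of order $r^3$ observations.

### 3.3 Sharpness of Theorem 1

The next result concerns the original algorithm. It covers SSP resampling with $c_{\mathrm{ESS}}=0.7$, the implementation chosen by Gerber and Douc.

**Theorem 2.** *Let Assumption 2 hold, and consider Algorithm 1 with $N_t\equiv N\ge2$, unbiased resampling and the ESS rule with $c_{\mathrm{ESS}}\in(1/2,1)$. Let $(h_t)_{t\ge1}$ be non-increasing, with $\sum_th_t^2<\infty$. Then $\tilde\theta_t^N$ and $\bar\theta_t^N$ converge almost surely to the same finite random variable $\theta_\infty$, and:*

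1. *if $\sum_th_t^{4/3}=\infty$, then $\theta_\infty=\theta_\star$ almost surely;*
2. *if $\sum_th_t^{4/3}<\infty$, then the law of $\theta_\infty$ has support $\mathbb R$.*

The exponent (1) cannot be increased either.

**Theorem 3.** *Let Assumptions 2 and 3 hold, with $\alpha>3/4$ and $\varrho<1/2$. Consider Algorithm 1 with*
$$
N_t=\big\lceil t^{\beta_\star}\{\log(t+2)\}^{3\nu}\big\rceil
$$
*and with unbiased resampling performed exactly at the times $1,4,9,\dots$. Then $\tilde\theta_t^N$ and $\bar\theta_t^N$ converge to $\theta_\star$ almost surely.*

The three theorems together identify the cost of consistency.

**Corollary 1.** *Let Assumptions 2 and 3 hold, with $\alpha>1/2$ and $\varrho<1/2$, and let resampling be multinomial. Let $\beta(\alpha)$ be the infimum of those $\beta\ge0$ for which some resampling rule and some $N_t=O(t^\beta)$ make $\bar\theta_t^N$ consistent. Then*
$$
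\beta(\alpha)=\begin{cases}0,&\alpha\le3/4,\\ \nu(\alpha-1/2)+\varrho-1/2,&\alpha>3/4.\end{cases}
$$

## 4 Future work and practical recommendations

Exponents $\alpha>3/4$ should be avoided when consistency matters, even for concave problems. Remark 2 shows that the risk is greatest when the initial distribution is far from the target, and Theorem 1 shows that adding particles is a very expensive remedy.

The Student's $t$-kernels were introduced to control the idealized distribution $\tilde\pi_t$. Theorems 1 and 3 show that they also matter for the particles: beyond the threshold they reduce the cost from stretched exponential to polynomial, with a degree that decreases with $\nu$.

Several extensions are not proved here. They include Theorem 1 for resampling schemes other than multinomial, Theorem 2 for general smooth models, and Theorem 3 under the ESS rule. The case $\nu\le2$, in which the Student moves may change the threshold itself, also remains to be treated.

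## A Appendix: Proofs

### A.1 Roadmap

Proposition 1 and Theorem 1 are proved in Sections A.2 and A.3. Section A.4 gives three lemmas on the Gaussian model that hold for any number of particles and any resampling rule. They are used in Sections A.5 and A.6 to prove Theorems 2 and 3.

The constants $c,C\in(0,\infty)$ may change from line to line, and never depend on time.

### A.2 Proof of Proposition 1

The idea is to normalize the weights separately within each family of particles having a common recent ancestor. Selection between families may be arbitrarily strong, but it then drops out of the calculation. Selection within a family is weak, because its members are close to each other.

**Step 1: blocks.** For $s\le t<s'$ and $n\le N$, call the move $\xi_t^n$ *large* if $t\in\mathcal T$ and $\|\xi_t^n\|_\infty>1/\lambda$. Let $J$ be the number of large moves and $S$ the sum of their norms. The tail bound $\mathbb P(\|\xi_t^n\|_\infty>x)\le C(h_t/x)^\nu$ gives
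$$
\mathbb E(J)+\lambda\,\mathbb E(S)\le CN\sum_{t\in\mathcal T\cap[s,s')}(\lambda h_t)^\nu. \tag{3}
$$

Let $\mathcal G$ be generated by $\mathcal F_s^-$, all the observations, and the indices and values of the large moves. Given $\mathcal G$, the other moves are independent and symmetric, and each of their coordinates satisfies
$$
\mathbb E\{\cosh(\lambda\xi_{t,i}^n)\mid\mathcal G\}\le\exp(C\lambda^2h_t^2). \tag{4}
$$
This is clear for Gaussian moves. For Student moves, use $\cosh x\le1+x^2$ on $[-1,1]$, and note that conditioning on $\|\xi_t^n\|_\infty\le1/\lambda$ can only decrease $\mathbb E\|\xi_t^n\|_\infty^2\le Ch_t^2$.

Put $\Gamma_t=\sum_{s<v\le t}G(Y_v)$. Cut $[s,s']$ at every $t$ where $\lfloor8\Gamma_t/\lambda\rfloor$ increases. Also cut it at $t$ and $t+1$ whenever some $\xi_t^n$ is large. This gives at most $1+8\Gamma_{s'}/\lambda+2J$ blocks $[u,u']$. They are $\mathcal G$-measurable, and $\Delta_{s,s'}$ is at most the sum of the corresponding $\Delta_{u,u'}$.

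A block with a large move consists of one step, and these blocks contribute at most $S$ in total. Every other block has no large move at times $u,\dots,u'-1$ and satisfies
$$
\sum_{u<t<u'}G(Y_t)\le\lambda/8. \tag{5}
$$

**Step 2: weights within families.** Fix a block of the second kind and a level $x>0$. Write $D_t^n=\theta_t^n-\theta_{u|t}^n$, and let
$$
\sigma=u'\wedge\tau_u\wedge\inf\{t\ge u:\max_n\|D_t^n\|_\infty>x\}.
$$
At time $t>u$, write $n'\sim n$ if the two particles have the same ancestor at time $u$. Define
$$
\omega_t^n=\frac{\hat W_{t-1}^n}{\sum_{n'\sim n}\hat W_{t-1}^{n'}},\qquad \bar\omega_t^n=\frac{W_t^n}{\sum_{n'\sim n}W_t^{n'}},
$$
and set $\omega_u^n=\bar\omega_u^n=1$.

For $u<t<\sigma$, two members of a family lie in $K$ and are at distance at most $2x$. By (2),
$$
e^{-2xG(Y_t)}\le\bar\omega_t^n/\omega_t^n\le e^{2xG(Y_t)}. \tag{6}
$$
If there is a resampling at time $t$ then $\omega_{t+1}^n\ge1/N$, and otherwise $\omega_{t+1}^n=\bar\omega_t^n$. Hence (5) and (6) give
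$$
\omega_t^n\ge N^{-1}e^{-\lambda x/4},\qquad u\le t\le\sigma. \tag{7}
$$

**Step 3: an exponential bound.** Let
$$
F(z)=\sum_{i=1}^d\cosh(\lambda z_i),\qquad Z_t=\sum_n\omega_t^nF(D_t^n),
$$
so that $Z_u\le dN$.

Under multinomial resampling at time $t$, given the number of offspring of each family, the offspring of a surviving family are i.i.d. with probabilities $\bar\omega_t^n$. An extinct family contributes zero. Resampling therefore does not increase, in expectation, the sum over families of the within-family averages of $F$.

For a symmetric real variable $\xi$ we have $\mathbb E\cosh\{\lambda(z+\xi)\}=\cosh(\lambda z)\,\mathbb E\cosh(\lambda\xi)$. Together with (4) and (6), this shows that on $\{t<\sigma\}$,
$$
\mathbb E(Z_{t+1}\mid\mathcal G\vee\mathcal F_t)\le\exp\big\{2xG(Y_t)\mathbf 1_{\{t>u\}}+C\lambda^2h_t^2\big\}Z_t .
$$
With $H=\sum_{u\le t<u'}h_t^2$, it follows that $\mathbb E(Z_\sigma\mid\mathcal G)\le dN\exp(\lambda x/4+C\lambda^2H)$.

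If $\Delta_{u,u'}>x$, then $\|D_\sigma^n\|_\infty>x$ for some $n$, and (7) gives $Z_\sigma\ge(2N)^{-1}e^{3\lambda x/4}$. Thus
$$
\mathbb P(\Delta_{u,u'}>x\mid\mathcal G)\le2dN^2\exp(C\lambda^2H-\lambda x/2).
$$
Integrating the minimum of this bound and one over $x>0$, we obtain
$$
\mathbb E(\Delta_{u,u'}\mid\mathcal G)\le\frac2\lambda\big\{1+\log(2dN^2)+C\lambda^2H\big\}.
$$
Summing over the blocks, taking the expectation given $\mathcal F_s^-$ and using (3) completes the proof. ∎

### A.3 Proof of Theorem 1

For $s=2^{k_0}$ the triangle inequality gives
$$
\Delta_{s,\infty}\le\sum_{k\ge k_0}\Delta_{2^k,2^{k+1}}\mathbf 1_{\{\tau_s>2^k\}}. \tag{8}
$$
The following criterion holds for any resampling scheme.

**Lemma 1.** *Let $K$ be a closed cube with non-empty interior. If $\mathbb E(\Delta_{2^k,\infty}\mid\mathcal F_{2^k}^-)\le\epsilon_k$ for a deterministic sequence $\epsilon_k\to0$, then $K$ is a trap.*

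*Proof.* Write $K=\{\theta:\|\theta-\theta_0\|_\infty\le2r\}$ and choose $s=2^k\ge2$ with $\epsilon_k\le r/2$. The moves have positive densities, so with positive probability all the particles at time $s$ are within $r$ of $\theta_0$. Given this event, $\Delta_{s,\infty}\le r$ with probability at least $1/2$. When both events occur no particle can be outside $K$ at time $\tau_s$, and so $\tau_s=\infty$. ∎

By (8) and Lemma 1, it suffices to make the bounds of Proposition 1 on the intervals $[T,2T]$, $T=2^k$, summable in $k$.

In case 1 take $\lambda=T^{1/2}(k+1)^{3/2}$. For $k\ge1$ we have $\log(2N_{2T})\le Ck$, and $\mathcal T\cap[T,2T)$ has at most $CT^{1-\varrho}/k$ elements. Since $1-\varrho-\alpha\nu+(\nu-1)/2=-\beta_\star$, the bound is at most
$$
C\big(k^{3/2}T^{3/2-2\alpha}+T^{-1/2}+k^{-2}+k^{3(\nu-1)/2}N_{2T}T^{-\beta_\star}\big).
$$
The last term is $O(k^{-(\nu+3)/2})$. As $\alpha>3/4$, all four terms are summable.

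In case 2 take $\lambda=T^{2\alpha-1-\epsilon}$. The bound is at most
$$
C\big(T^{-\epsilon}+T^{\gamma-(2\alpha-1)+\epsilon}+T^{\gamma-(4\alpha-3)+2\epsilon}\big),
$$
which is summable in $k$ for small $\epsilon>0$. ∎

### A.4 Preliminary results for the Gaussian model

#### A.4.1 Additional notation and conventions

From now on Assumption 2 holds, resampling is unbiased and $\sum_th_t^2<\infty$. Let
$$
\mu_t=\sum_n\hat W_{t-1}^n\delta_{\theta_t^n},\qquad t\ge2,
$$
be the particle measure before $Y_t$ is processed. Let $V_t$ be its variance and $R_t$ the diameter of its support. We repeatedly use the identity
$$
\log f_x(y)-\log f_{x'}(y)=(x-x')\Big(y-\frac{x+x'}2\Big). \tag{9}
$$

The hypotheses are invariant under reflection about zero. Statements proved for an interval $K=[a,b]$ with $0<a<b$ therefore hold for every compact interval with non-empty interior that does not contain zero.

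#### A.4.2 Three lemmas

For a probability measure $\mu=\sum_nw_n\delta_{x_n}$, let $\mu^y=\sum_nw_n^y\delta_{x_n}$ be its Bayes update given the observation $y$.

**Lemma 2.** *(i) If all the $x_n$ are non-negative and $\phi$ is non-decreasing, then $\mathbb E\{\mu^{Y_1}(\phi)\}\le\mu(\phi)$.*

*(ii) If all the $x_n$ lie in $[a,b]\subset(0,\infty)$ and $\mu$ has variance $V$, then*
$$
\mathbb E\{\mu^{Y_1}(\mathrm{id})\}\le\mu(\mathrm{id})-cV,\qquad \mathbb E\|w^{Y_1}-w\|_1\le CV^{1/2},
$$
*where $c$ and $C$ depend only on $(a,b)$.*

*Proof.* Bayes' formula gives $\mu(\phi)=\sum_nw_n\mathbb E\{\mu^{Y_1+x_n}(\phi)\}$. Also $\partial_y\mu^y(\phi)=\mathrm{Cov}_{\mu^y}(\phi,\mathrm{id})$, which is non-negative when $\phi$ is non-decreasing. This proves (i). In case (ii) it gives
$$
\mu(\mathrm{id})-\mathbb E\{\mu^{Y_1}(\mathrm{id})\}\ge\mathbb E\int_0^a\mathrm{Var}(\mu^{Y_1+v})\,\mathrm dv .
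$$

Put $L=|y|+b$. On $[a,b]$, the function $x\mapsto f_x(y)/\sum_nw_nf_{x_n}(y)$ lies between $e^{-bL}$ and $e^{bL}$, and is Lipschitz with constant $Le^{bL}$. It is the density of $\mu^y$ with respect to $\mu$. Hence $\mathrm{Var}(\mu^y)\ge e^{-bL}V$ and $\|w^y-w\|_1\le Le^{bL}V^{1/2}$. Taking expectations proves (ii). ∎

**Lemma 3.** *If $R_t\to0$ almost surely, then $\tilde\theta_t^N$ and $\bar\theta_t^N$ converge almost surely to the same finite limit $\theta_\infty$. If, in addition, $\mathbb P(\tau_s=\infty)=0$ for every $s\ge2$ and every compact interval $K\not\ni0$, then $\theta_\infty=0$ almost surely.*

*Proof.* Fix $\epsilon>0$ and let $\phi(x)=(x-\epsilon)_+^2$, so that $\mathbb E\{\phi(x+\xi_t^n)\}\le\phi(x)+Ch_t^2$. On $\{R_t\le\epsilon\}$, either all the particles are non-negative or $\phi$ vanishes at all of them. By Lemma 2(i) and unbiasedness, on this event
$$
\mathbb E\{\mu_{t+1}(\phi)\mid\mathcal F_t^-\}\le\mu_t(\phi)+Ch_t^2 .
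$$

Thus $\mu_t(\phi)+C\sum_{v\ge t}h_v^2$, started at any time $s$ and stopped when $R_t$ first exceeds $\epsilon$, is a non-negative supermartingale given $\mathcal F_s^-$. Since $R_t\to0$, it follows that $\mu_t(\phi)$ has a finite limit almost surely.

Now $|\mu_t(\phi)^{1/2}-(\tilde\theta_t^N-\epsilon)_+|\le R_t$, so $(\tilde\theta_t^N-\epsilon)_+$ converges. By reflection, so does $(-\tilde\theta_t^N-\epsilon)_+$. Their difference is within $\epsilon$ of $\tilde\theta_t^N$. As $\epsilon$ is arbitrary, $\tilde\theta_t^N$ converges, and so do its averages.

If $\theta_\infty\ne0$, then $\tau_s=\infty$ for some $s$ and some compact interval $K\not\ni0$ with rational endpoints. This proves the second claim. ∎

The next lemma shows that the weights cannot vary much while the particles remain away from $\theta_\star$. Fix $K=[a,b]\subset(0,\infty)$ and $s\ge2$. For $2^k\ge s$, let
$$
Q_k=\sum_{2^k<t\le2^{k+1}}\mathbf 1_{\{t<\tau_s\}}\big(V_t^{1/2}+\|W_t-\hat W_{t-1}\|_1\big).
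$$

**Lemma 4.** *There is a constant $C$, not depending on $s$, such that*
$$
\sum_{k:\,2^k\ge s}2^{-k}\{\mathbb E(Q_k\mid\mathcal F_s^-)\}^2\le C .
$$
*The same bound holds for the unconditional expectations.*

*Proof.* Condition on $\mathcal F_s^-$ and assume $\tau_s>s$, since otherwise every $Q_k$ vanishes. Let $m_t=\mu_t(\mathrm{id})$, so that $m_s\le b$. By Lemma 2(ii) and unbiasedness,
$$
\mathbb E(m_{t+1}\mid\mathcal F_t^-)\le m_t-cV_t\qquad\text{on }\{s\le t<\tau_s\}.
$$

For $s\le t\le\tau_s$ we have $m_t\ge-\sup_{v\ge s}|\sum_n\hat W_v^n\xi_v^n|$. This supremum has second moment at most $C\sum_vh_v^2$. Optional stopping therefore gives $\mathbb E\sum_{s\le t<\tau_s}V_t\le C$.

By Lemma 2(ii) and the Cauchy–Schwarz inequality,
$$
\{\mathbb E(Q_k)\}^2\le C\,2^k\sum_{2^k<t\le2^{k+1}}\mathbb E\big(V_t\mathbf 1_{\{t<\tau_s\}}\big).
$$
Summing over $k$ proves the conditional bound. The unconditional bound follows from Jensen's inequality. ∎

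### A.5 Proof of Theorem 2

The theorem follows from Lemma 3 and Lemmas 5–7 below. These three lemmas are stated under its hypotheses, which imply $c_{\mathrm{ESS}}N>1$.

For stopping times $u\le u'$ of $(\hat{\mathcal F}_t)$, let
$$
\zeta(u,u')=\max_{n\le N}\ \sup_{u\le t\le u'}\Big|\sum_{u\le v<t}\xi_v^n\Big| .
$$
Doob's inequality and optional stopping give
$$
\mathbb E\{\zeta(u,u')^2\mid\hat{\mathcal F}_u\}\le C\,\mathbb E\Big(\sum_{u\le v<u'}h_v^2\ \Big|\ \hat{\mathcal F}_u\Big). \tag{10}
$$

If $u<u'$ are consecutive resampling times, then $\hat W_u$ is uniform and
$$
\|W_{u'}-\hat W_u\|_1^2\ge\sum_n(W_{u'}^n)^2-\frac1N\ge\frac{1/c_{\mathrm{ESS}}-1}N>0 .
$$
Consequently, the number $M_k$ of resampling times in $[2^k,2^{k+1}]$ that are smaller than $\tau_s$ satisfies
$$
M_k\le1+CQ_k,\qquad 2^k\ge s. \tag{11}
$$

**Lemma 5.** *We have $R_t\to0$ almost surely.*

*Proof.* **Step 1: resampling occurs infinitely often.** Suppose that there is no resampling after a given time $u$. Particle $n$ then converges to $x_n=\hat\theta_u^n+\sum_{t\ge u}\xi_t^n$. Given $\hat{\mathcal F}_u$, the variables $x_n$ are independent and have densities, so the $|x_n|$ are almost surely distinct. By (9) and the law of large numbers,
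$$
t^{-1}\log(W_t^n/W_t^{n'})\to(x_{n'}^2-x_n^2)/2 .
$$
The effective sample size thus tends to $1<c_{\mathrm{ESS}}N$, which contradicts the absence of resampling.

Let $u_1<u_2<\cdots$ be the resampling times. Let $\rho_j$ be the diameter of $\{\hat\theta_{u_j}^n\}_n$, and put
$$
\zeta_j=\zeta(u_j,u_{j+1}),\qquad e_j=\mathbb E(\zeta_j^2\mid\hat{\mathcal F}_{u_j})^{1/2}.
$$
By (10), $\sum_j\mathbb E(e_j^2)<\infty$ and $e_j^2\le C\sum_{t\ge j}h_t^2$. In particular $\zeta_j\to0$ almost surely. Since $R_t\le\rho_j+2\zeta_j$ for $u_j<t\le u_{j+1}$, it suffices to show that $\rho_j\to0$.

**Step 2: a gap disappears with probability bounded below.** Fix $\epsilon\in(0,1)$, let $g=\epsilon/N$ and write $u=u_j$. On $\{\rho_j>\epsilon\}$, the largest gap between neighbouring points $\hat\theta_u^n$ has length at least $g$. Let $l$ and $r$ index particles at its left and right ends, and let $z$ be its midpoint.

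Let $A_j$ be the event that either $\zeta_j>g/8$, or the particles on one side of the gap leave no offspring at time $u_{j+1}$. We claim that
$$
\mathbb P(A_j\mid\hat{\mathcal F}_{u_j})\ge p\qquad\text{on }\{\rho_j>\epsilon\} \tag{12}
$$
for a constant $p>0$.

By reflection we may assume $z\ge0$. Let $\sigma$ be the first $t>u$ with $\zeta(u,t)>g/8$. Then $A_j$ occurs whenever $\sigma\le u_{j+1}$. Let $B$ be a large constant, depending only on $(g,N,c_{\mathrm{ESS}})$.

*Case $z\le1$.* One side of the gap has at most $N/2$ particles. Condition on $Y_{u+1}\ge B+2$ if this is the right side, and on $Y_{u+1}\le-B-2$ otherwise. If $\sigma>u+1$, comparison with particle $r$ or $l$ through (9) shows that the other side has total weight $w\le Ne^{-3gB/4}$ at time $u+1$.

The effective sample size is then at most $(N/2)(1-w)^{-2}$, which is below $c_{\mathrm{ESS}}N$ for large $B$. Hence $u_{j+1}=u+1$. By unbiasedness, the other side leaves an offspring with probability at most $Nw\le1/2$.

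*Case $z>1$.* Condition on $Y_{u+1}\le-B-2$. For a particle $n$ on the right side, let $d_n=\hat\theta_u^n-\hat\theta_u^l\ge g$ and
$$
L_t^n=(W_t^n/W_t^l)^{1/d_n}\,\mathbf 1_{\{t<\sigma\}},\qquad u<t\le u_{j+1}.
$$
Before time $\sigma$, by (9), each observation multiplies this quantity by $\exp\{\kappa(Y_t-z')\}$. Here $\kappa\in[3/4,5/4]$ and $z'\ge7/8$ are $\mathcal F_t^-$-measurable. This factor has conditional mean $\exp(\kappa^2/2-\kappa z')\le1$.

Thus $L^n$, stopped at $u_{j+1}$, is a non-negative supermartingale with $L_{u+1}^n\le e^{-3B/4}$. It exceeds $e^{-B/2}$ with probability at most $e^{-B/4}$. If it does not, and if $\sigma>u_{j+1}$, then $W_{u_{j+1}}^n\le e^{-gB/2}$. So $A_j$ fails with probability at most $Ne^{-B/4}+N^2e^{-gB/2}\le1/2$.

In both cases (12) holds with $p=\mathbb P(Y_1\ge B+2)/2$.

**Step 3: conclusion.** We always have $\rho_{j+1}\le\rho_j+2\zeta_j$, and on $A_j$ we have $\rho_{j+1}\le\rho_j-g+10\zeta_j$. Let $X_j=(\rho_j-\epsilon)_+$, and regard $A_j$ as a subset of $\{\rho_j>\epsilon\}$. Then
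$$
X_{j+1}\le(X_j-g\mathbf 1_{A_j})_++10\zeta_j .
$$
Since $(x-g)_+^2\le x^2-x(x\wedge g)$ for $x\ge0$, inequality (12) gives
$$
\mathbb E(X_{j+1}^2\mid\hat{\mathcal F}_{u_j})\le X_j^2-pX_j(X_j\wedge g)+20X_je_j+100e_j^2 .
$$

Beyond a deterministic index we have $20e_j\le pg/2$. Treating the cases $X_j\ge g$ and $X_j<g$ separately, the right-hand side is then at most
$$
X_j^2-\tfrac p2X_j(X_j\wedge g)+Ce_j^2 .
$$

We now use the theorem of Robbins and Siegmund (1971): if non-negative adapted variables satisfy $\mathbb E(U_{j+1}\mid\mathcal H_j)\le U_j-a_j+b_j$ and $\sum_jb_j<\infty$ almost surely, then $\sum_ja_j<\infty$ almost surely. It gives $X_j\to0$. As $\epsilon$ is arbitrary, $\rho_j\to0$. ∎

**Lemma 6.** *If $\sum_th_t^{4/3}<\infty$, then every $K=[a,b]$ with $0<a<b$ is a trap.*

*Proof.* Let $s=2^{k_0}\ge2$, take all expectations given $\mathcal F_s^-$, and put $q_k=2^{-k}\{\mathbb E(Q_k)\}^2$.

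Cut $[2^k,2^{k+1}]$ at the resampling times. At most $1+M_k$ of the pieces start before $\tau_s$. On a piece $[u,u']$, every line of descent moves by at most $\zeta(u,u')$. By (10), the sum of $\zeta(u,u')^2$ over all the pieces has expectation at most $C2^kh_{2^k}^2$. The Cauchy–Schwarz inequality and (11) give
$$
\mathbb E\big(\Delta_{2^k,2^{k+1}}\mathbf 1_{\{\tau_s>2^k\}}\big)\le C\big[2^kh_{2^k}^2\{1+\mathbb E(Q_k)\}\big]^{1/2}\le C\big(2^kh_{2^k}^{4/3}\big)^{3/4}(2^{-k}+q_k)^{1/4}.
$$

By (8), Hölder's inequality and Lemma 4,
$$
\mathbb E(\Delta_{s,\infty})\le C\Big(\sum_{k\ge k_0}2^kh_{2^k}^{4/3}\Big)^{3/4}.
$$
By Cauchy's condensation test, this tends to zero as $k_0\to\infty$. Lemma 1 concludes the proof. ∎

**Lemma 7.** *If $\sum_th_t^{4/3}=\infty$, then $\mathbb P(\tau_s=\infty)=0$ for every $K=[a,b]\subset(0,\infty)$ and every $s\ge2$.*

*Proof.* Let $q_k=2^{-k}\{\mathbb E(Q_k)\}^2$ and $v_k=2^kh_{2^{k+1}}^{4/3}$. Then $\sum_kv_k=\infty$ by condensation, whereas $\sum_k(2^{-k}+q_k)<\infty$ by Lemma 4. We may therefore let $k\to\infty$ along a subsequence on which $(2^{-k}+q_k)/v_k\to0$. With $T=2^k$ and $m=\lceil h_{2T}^{-2/3}\rceil$, we have $m\le2(T/v_k)^{1/2}$ for large $k$, and so
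$$
m\{1+\mathbb E(Q_k)\}/T\to0. \tag{13}
$$

Fix $\delta\in(0,1)$. For $T+m<t\le2T$, let $B_t$ be the event that two of the $N$ points
$$
\hat\theta_{t-m}^n+\sum_{v=t-m}^{t-1}\xi_v^n
$$
are within $\delta/m$ of each other. For large $k$, at least half of the $m$ moves in each sum are Gaussian. The difference of two of the points thus has an independent Gaussian component with variance at least $\Sigma mh_{2T}^2\ge\Sigma m^{-2}$. Hence $\mathbb P(B_t)\le C\delta$.

Suppose that $B_t$ fails and that there is no resampling strictly between $t-m$ and $t$. The points above are then the $\theta_t^n$. Since $\sum_n(\hat W_{t-1}^n)^2\le(c_{\mathrm{ESS}}N)^{-1}<1$,
$$
V_t=\frac12\sum_{n\ne n'}\hat W_{t-1}^n\hat W_{t-1}^{n'}(\theta_t^n-\theta_t^{n'})^2\ge c\,\delta^2/m^2 .
$$

Each resampling time lies in at most $m$ of the windows $(t-m,t)$. Counting the times $t$ shows that, on $\{\tau_s=\infty\}$,
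$$
T-m\le mM_k+\sum_t\mathbf 1_{B_t}+Cm\,Q_k/\delta .
$$
Take expectations, divide by $T$, and use (11) and (13). This gives $\mathbb P(\tau_s=\infty)\le C\delta$, with $C$ independent of $\delta$. Letting $\delta\to0$ completes the proof. ∎

### A.6 Proof of Theorem 3

The theorem follows from Lemma 3 and Lemmas 8 and 9 below, which are stated under its hypotheses.

Block $j$ runs from $u=j^2$ to $u'=(j+1)^2$. It has length $m=2j+1$ and uses the moves $\xi_u^n,\dots,\xi_{u'-1}^n$ and the observations $Y_{u+1},\dots,Y_{u'}$. It starts from $N=N_u$ equally weighted points $x_n=\hat\theta_u^n$.

Since $\varrho<1/2$, both the block and its first half contain of order $j^{1-2\varrho}/\log j$ elements of $\mathcal T$. For sums over either of these two sets of Student times, (1) gives
$$
N\sum_th_t^\nu\asymp j^{-\nu}(\log j)^{3\nu-1}. \tag{14}
$$
The total variance of the moves of one particle in the block is $O(j^{1-4\alpha})=o(j^{-2})$.

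**Lemma 8.** *We have $R_t\to0$ almost surely.*

*Proof.* **Step 1: displacements.** Let $\zeta_j$ be the largest displacement of a particle from its starting point during block $j$. Choose $1/2<\gamma<\gamma'<1-1/\nu$.

By (14), the probability that some Student move in the block exceeds $j^{-\gamma'}$ in absolute value is at most $C(\log j)^{3\nu}j^{-\nu(1-\gamma')}$. This is summable, and so is the corresponding probability for the Gaussian moves.

Replace by zero every move exceeding $j^{-\gamma'}$ in absolute value. The truncated moves are symmetric and satisfy the bound in (4) with $\lambda=j^{\gamma'}$. Doob's inequality shows that the partial sums of those of a given particle exceed $j^{-\gamma}$ in absolute value with probability at most $C\exp(-j^{\gamma'-\gamma})$. As $N$ is polynomial in $j$, the Borel–Cantelli lemma gives $\zeta_j\le j^{-\gamma}$ for all large $j$, almost surely.

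**Step 2: survivors.** Let $\bar Y$ and $\hat\sigma^2$ be the empirical mean and variance of the observations in the block. We have
$$
W_{u'}^n\propto\exp(-mr_n^2/2),\qquad r_n=\Big\{\frac1m\sum_{u<t\le u'}(Y_t-\theta_t^n)^2\Big\}^{1/2} .
$$
With $\psi(v)=(v^2+\hat\sigma^2)^{1/2}$, the triangle inequality gives $|r_n-\psi(|x_n-\bar Y|)|\le\zeta_j$.

Call $n$ a *survivor* if it has an offspring at time $u'$. By unbiasedness, the probability that some survivor has weight below $(jN_{u'})^{-2}$ is at most $j^{-2}$. The probability that $\hat\sigma^2\notin[1/2,2]$ is also summable.

Almost surely, for large $j$, all the $r_n$ are therefore at least $1/2$, and every survivor satisfies $r_n\le\min_{n'}r_{n'}+C(\log j)/j$. Writing $d_*=\min_n|x_n-\bar Y|$, we deduce that $\psi(|x_n-\bar Y|)\le\psi(d_*)+3j^{-\gamma}$.

Fix $\delta\in(0,1)$ and put $\epsilon_j=6j^{-\gamma}/\delta$. Since $\psi'\ge\delta/2$ on $[\delta,\infty)$, every survivor satisfies
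$$
|x_n-\bar Y|\le\max(\delta,d_*)+\epsilon_j. \tag{15}
$$

**Step 3: ties are rare.** Let $E_j$ be the event that $\bar Y$ is within $\epsilon_j$ of the midpoint of a gap of length greater than $2\delta$ between neighbouring points $x_n$. We claim that, for large $j$ and outside $E_j$, the starting points of the survivors have diameter at most $2\delta+2\epsilon_j$.

If $d_*\le\delta$, this follows from (15). If $d_*>\delta$ and there were survivors on both sides of $\bar Y$, then (15) would imply $E_j$. So they are all on one side, and their diameter is at most $\epsilon_j$.

The midpoints in question are $\hat{\mathcal F}_u$-measurable and $2\delta$-separated, and $\bar Y\sim\mathcal N_1(0,1/m)$ is independent of $\hat{\mathcal F}_u$. Treating those in $[-2,2]$ separately gives, for large $j$,
$$
\mathbb P(E_j\mid\hat{\mathcal F}_u)\le(1+2/\delta)\,\epsilon_jm^{1/2}+\mathbb P(|\bar Y|>1)\le C_\delta\,j^{1/2-\gamma}.
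$$

Choose an integer $L$ with $L(\gamma-1/2)>1$. Then $\mathbb P(E_j\cap\dots\cap E_{j+L-1})$ is summable. Almost surely, therefore, any $L$ consecutive late blocks include one after which the diameter is at most $2\delta+o(1)$. The diameter grows by at most $2\zeta_j\to0$ in each block. Hence $\limsup_tR_t\le2\delta$, and $\delta$ is arbitrary. ∎

**Lemma 9.** *We have $\mathbb P(\tau_s=\infty)=0$ for every $K=[a,b]\subset(0,\infty)$ and every $s\ge2$.*

*Proof.* We show that, as $j\to\infty$,
$$
\mathbb P\big(\tau_s>u',\ \|W_{u'}-\hat W_u\|_1<1/8\big)\to0. \tag{16}
$$
This suffices. Indeed, $[2^k,2^{k+1}]$ contains at least $c2^{k/2}$ blocks for large $k$, so (16) gives
$$
2^{-k/2}\mathbb E(Q_k)\ge c\{\mathbb P(\tau_s=\infty)-o(1)\}.
$$
The left-hand side tends to zero by Lemma 4.

Condition on $\hat{\mathcal F}_u$ and label the particles so that $x_1\le\dots\le x_N$. Put $\ell=(\log j)^2/j$ and $B=2+16b/a$.

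Call a particle *calm* if all the partial sums of its moves in the block lie in $[-\ell,\ell]$. Call it a *leader* if it makes a move $\xi_v^n\le-B\ell$ at some time $v\in\mathcal T\cap[u,u+j]$, while all the partial sums of its other moves lie in $[-\ell,\ell]$.

By Kolmogorov's inequality each particle is calm with probability $1-o(1)$. Thus, with probability $1-o(1)$, at least $N/4$ of the particles $n'>N/2$ are calm.

The events defining a leader are disjoint for different $v$, because $B>2$. Each has probability at least $c(h_v/\ell)^\nu$. By (14), the expected number of leaders among the particles $n\le N/2$ is at least $c(\log j)^{\nu-1}\to\infty$. The particles move independently, so such a leader exists with probability $1-o(1)$.

Now condition also on the moves in the block. They determine the positions and are independent of the block's observations. Suppose that the two events just described occur and that all the positions lie in $K$. Fix a leader $n\le N/2$ and a calm particle $n'>N/2$, and set
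$$
D_t=\theta_t^{n'}-\theta_t^n,\qquad A=\sum_{u<t\le u'}|D_t| .
$$
We have $-2\ell\le D_t\le b$ throughout the block, and $D_t\ge(B-2)\ell$ for at least $m/2$ values of $t$. Hence
$$
A\ge8(b/a)\ell m\ge(\log j)^2 .
$$

By (9),
$$
\log\frac{W_{u'}^n}{W_{u'}^{n'}}=\sum_{u<t\le u'}D_t\Big(\frac{\theta_t^n+\theta_t^{n'}}2-Y_t\Big).
$$
This variable is Gaussian. Its mean is at least $aA-2(a+b)\ell m\ge aA/2$, and its variance is $\sum_tD_t^2\le bA$. It therefore exceeds $aA/4$, except with probability at most $\exp\{-c(\log j)^2\}$.

A union bound over $n'$ shows that, with probability $1-o(1)$, every calm $n'>N/2$ satisfies
$$
W_{u'}^{n'}\le\exp\{-a(\log j)^2/4\}\le\frac1{2N} .
$$
There are at least $N/4$ such particles, so $\|W_{u'}-\hat W_u\|_1\ge1/8$. All the estimates are uniform in the starting points $x_n$, which proves (16). ∎
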